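# RATIONALLY CONSTRAINED RATIONAL PROGRAMMING WITH A REVERSE CONVEX CONSTRAINT OF OPTIMAL WORST-CASE RANK

Claude

*Autonomous unpublished manuscript*

Manousiouthakis and Sourlas transformed the rationally constrained rational programming (RCRP) problem into a convex quadratically constrained program with one additional separable, quadratic, reverse convex constraint. The rank of that constraint, which is the number of complicating variables, grows with the degree of the data. We show that this growth is unnecessary. An RCRP problem with $n\ge1$ continuous variables and any number of binary variables has an exact reformulation of this type with rank $n+1$ and linear size. For polynomial programs with $n\ge2$ and an objective listed by monomials, rank $n$ is attained with size polynomial in the input length and the degree. If size is unrestricted, rank $\max\{d,2\}$ suffices whenever the feasible set has dimension $d$, and this is the exact worst-case value for every $d\ge1$. No boundedness or regularity assumption is needed.

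KEYWORDS: Global optimization; Reverse convex; Complicating variables; Semialgebraic sets.

## I. INTRODUCTION

Rational programs arise in reactor design, molecular conformation and process synthesis. Such models often have few degrees of freedom but many nonlinear terms. A common route to their global solution is to collect all nonconvexity in one reverse convex constraint (Tuy, 1987). The number of variables that enter this constraint nonlinearly, called its rank, is then the dimension of the space to be searched, either by branch and bound (Soland, 1971) or by generalized Benders decomposition (Geoffrion, 1972). Konno, Thach and Tuy (1997) survey methods that exploit low rank.

Manousiouthakis and Sourlas (1992) showed that, for the RCRP problem, the reverse convex constraint can be taken separable and quadratic and all other constraints convex and quadratic. For a polynomial program of degree $D\ge2$ in $n$ variables, their construction has rank $\binom{n+D-1}{n}-1$. More economical quadratic reformulations have since been developed; see Anthony *et al.* (2017) for binary problems and Karia *et al.* (2022) for mixed-integer problems. In these reformulations too, auxiliary variables enter nonconvex terms.

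Low rank has long been available if the convex part may be arbitrary. A set $S\subset R^n$ is recovered from the convex hull of $\{(z,\|z\|^2):z\in S\}$ by imposing $t\le\|z\|^2$ on the last coordinate. Thach (1993), Liu and Floudas (1993) and Kojima *et al.* (1999) give reductions of this general kind, and Thach and Konno (1997) study the associated index of nonconvexity. The convex constraints obtained in this way are not quadratic.

Some structure in the convex part can be retained. Ahmadi and Hall (2018) write polynomials as differences of polynomials whose convexity is easily certified, but neither part is quadratic in general. Scheiderer (2025) proves that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are second-order cone representable. That theorem gives no size bound, and a general second-order cone constraint is not a convex quadratic inequality.

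In this paper we obtain low rank while keeping every other constraint convex and quadratic. Section II gives an explicit reformulation of linear size and rank $n+1$ for rational programs with $n\ge1$ continuous variables. It also gives one of rank $n$ for polynomial programs with $n\ge2$, whose size is polynomial in the input length and the degree when the objective is listed by monomials. Binary variables do not add to either rank. Section III shows that, when size is unrestricted, the worst-case rank for feasible sets of dimension $d\ge1$ is exactly $\max\{d,2\}$. We know of no earlier rank bound for this quadratic normal form that depends on $n$ alone.

## II. OPTIMIZATION PROBLEM EQUIVALENCE

We keep the problem labels of Manousiouthakis and Sourlas (1992), and display binary variables explicitly. The RCRP problem is

$$\min_{z\in R^n,\ b\in\{0,1\}^q}\ f(z,b)=\frac{f^0(z,b)}{g^0(z,b)}\tag{P1}$$

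subject to

$$g^j(z,b)\ne0,\quad j=0,\dots,k,\qquad\quad \frac{f^j(z,b)}{g^j(z,b)}\le0,\quad j=1,\dots,k,$$

where the $f^j$ and $g^j$ are polynomials. Equalities are written as two inequalities. The feasible set is denoted by $\Omega$. The polynomials are given by a straight-line program of length $L$. Each of its $L$ instructions introduces a constant, or adds or multiplies two earlier quantities.

The polynomial programming problem (P2) is the case in which every $g^j$ equals $1$.

The target problem is

$$\min_x\ F_0(x)\tag{P4}$$

subject to

$$F_j(x)\le0,\quad j=1,\dots,J,\qquad\quad \ell(x)-\sum_{i=1}^r\eta_i^2\le0 .$$

Here $F_0,\dots,F_J$ are convex quadratic (possibly affine) functions, $\ell$ is affine, and $\eta=(\eta_1,\dots,\eta_r)$ consists of $r$ of the coordinates of $x$. We call $r$ the *rank*, and the number of variables and constraints the *size*. The feasible set is denoted by $\mathcal F$. Fixing $\eta$ leaves a convex problem.

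A problem (P4) is a *reformulation* of (P1) if there is an affine map $\pi$ such that $\pi(\mathcal F)=\Omega$ and

$$f(u)=\min\{F_0(x):x\in\mathcal F,\ \pi(x)=u\}\qquad\text{for all }u\in\Omega .$$

Our lower bounds use this definition. Our constructions satisfy more: $\pi$ is a coordinate projection, $F_0$ is linear, and $F_0=f\circ\pi$ on all of $\mathcal F$.

**Theorem 1:**

(a) *Every problem (P1) with $n\ge1$ has a reformulation of rank $n+1$ and size $O(n+q+k+L)$ for which $\pi:\mathcal F\to\Omega$ is a homeomorphism.*

(b) *Every problem (P2) with $n\ge2$, whose objective is given as a sum of $T$ monomials of degree at most $D$, where $D\ge1$, has a reformulation of rank $n$ and size $O(n+q+k+L+TnD^4)$.*

*For rational data, both reformulations have rational coefficients and are computable in time polynomial in the input length and, in (b), in $D$.*

**Proof:**

**Step 1: Elementary blocks.**

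A *pair* consists of two variables $(a,A)$ and the constraint $a^2\le A$. Its *slack* is $\delta_a=A-a^2$.

A *block* for a map $\varphi:R^e\to R^p$ is a finite system of linear and convex quadratic constraints in $e$ input pairs, $p$ output pairs and auxiliary variables, with the following property. For every $a\in R^e$, when the input pairs are set to $(a_i,a_i^2)$, the system has exactly one solution. This solution is continuous in $a$, and its output pairs are $(\varphi_j(a),\varphi_j(a)^2)$. A map that has a block is called *liftable*. Liftable maps are semialgebraic.

A block is *stable* if, on each bounded set of its solutions (with arbitrary input slacks), the sum of the output slacks is at most a constant times the sum of the input slacks. A map with a stable block is called stable. Stability is needed only in Section III.

Blocks can be connected in any acyclic network by identifying output pairs with input pairs. Hence liftable maps are closed under composition and under forming tuples, and so are stable maps.

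Define

$$c(a)=\frac1{1+a^2},\qquad s(a)=\frac a{1+a^2},$$

so that $a\,c(a)=s(a)$, $a\,s(a)=1-c(a)$ and $c(a)^2+s(a)^2=c(a)$.

*Claim. The functions $\lambda a+\lambda'$, $a+a'$, $c(a)$, $s(a)$, $a'c(a)$ and $a's(a)$ are stable, where $\lambda,\lambda'$ are constants. The function $|a|$ is liftable. All these blocks have size bounded by an absolute constant.*

For pairs $(a,A)$, $(a',A')$ and an affine expression $p$, let $\mathrm{Prod}(a,a';p)$ denote the two convex constraints

$$(a+a')^2\le A+A'+2p,\qquad (a-a')^2\le A+A'-2p .$$

They are equivalent to

$$|p-aa'|\le\tfrac12(\delta_a+\delta_{a'}).\tag{1}$$

*Affine functions.* Use the output pair $w=\lambda a+\lambda'$, $W=\lambda^2A+2\lambda\lambda'a+\lambda'^2$. Then $\delta_w=\lambda^2\delta_a$.

*Sum.* Use $\mathrm{Prod}(a,a';p)$, $w=a+a'$ and $W=A+A'+2p$. By (1), $\delta_w\le2(\delta_a+\delta_{a'})$, and $p=aa'$ when the input slacks vanish.

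*Absolute value.* Use a pair $(w,W)$ with $w\ge a$, $w\ge-a$ and $W=A$.

*The functions $c$ and $s$.* Introduce pairs $(c,C)$ and $(s,S)$ with

$$C+S=c,\qquad \mathrm{Prod}(a,c;s),\qquad \mathrm{Prod}(a,s;1-c).\tag{2}$$

Put $\Delta=\delta_c+\delta_s=c-c^2-s^2$. Since $\Delta\ge0$, we have $|c|\le1$ and $|s|\le1$. The identity

$$\Delta=c\,(1-c-as)-s\,(s-ac)$$

and (1) give $\Delta\le\delta_a+\Delta/2$. Thus $\Delta\le2\delta_a$. If $\delta_a=0$, all slacks vanish, so $s=ac$ and $1-c=as$. This forces $c=c(a)$ and $s=s(a)$. Conversely, these values and their squares satisfy (2).

*The functions $a'c(a)$ and $a's(a)$.* Starting from (2), form the pairs for $\kappa=2c-1$ and $\sigma=2s$ by affine blocks. Then $\delta_\kappa+\delta_\sigma=4\Delta=1-\kappa^2-\sigma^2$. Introduce pairs $(u,U)$ and $(v,V)$ with

$$\mathrm{Prod}(a',\kappa;u),\qquad \mathrm{Prod}(a',\sigma;v),\qquad U+V=A'.$$

These satisfy

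$$\delta_u+\delta_v=\delta_{a'}+4a'^2\Delta+(a'\kappa-u)(a'\kappa+u)+(a'\sigma-v)(a'\sigma+v).$$

By (1), on bounded sets this is at most a constant times $\delta_a+\delta_{a'}$. For zero input slacks, the unique solution is $u=a'\kappa$, $v=a'\sigma$, $U=u^2$, $V=v^2$. Finally, $a'c(a)=(u+a')/2$ and $a's(a)=v/2$. This proves the claim.

Maxima and minima of finitely many liftable functions are therefore liftable. We shall also use the following two rules.

*Multiplication rule.* If $\varphi,\varphi_1,\dots,\varphi_l$ are liftable, then so is the product of $\varphi$ with any polynomial in the $c(\varphi_i)$ and $s(\varphi_i)$. The same holds for stable functions. Multiplication by a quantity $b$ known to be binary is included, since then $b=2s(b)$.

*Assembly rule.* Take blocks for finitely many liftable functions of $\eta\in R^r$, with common input pairs $(\eta_i,t_i)$, and add

$$\sum_{i=1}^r t_i-\sum_{i=1}^r\eta_i^2\le0 .\tag{3}$$

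This forces $t_i=\eta_i^2$ for all $i$. The result is a constraint system of type (P4) and rank $r$, whose feasible set is the graph of a continuous map of $\eta\in R^r$. We may add linear constraints on the functions and their squares. By (1), we may also add a variable equal to the product of two of the functions. Such a product comes without its square, and will never be used as the input of a block.

**Step 2: Encoding binary variables.**

*There are liftable maps $b=(b_1,\dots,b_q)$ and $Y=(Y_1,Y_2)$ of $(\eta_1,\eta_2)$, with a block of size $O(q+1)$, such that $(b,Y)$ maps the set defined by*

$$b_i^2=b_i\quad(i=1,\dots,q),\qquad Y_1\ge1,\qquad Y_2\ge1\tag{4}$$

*homeomorphically onto $\{0,1\}^q\times[1,\infty)^2$.*

Put $\rho_q=\eta_2$. For $i=q,\dots,1$ define

$$b_i=\min\{1,\max\{0,\rho_i-2^{i-1}\eta_1\}\},\qquad \rho_{i-1}=\rho_i-2^i s(b_i)\,\eta_1 .$$

Let $Y_1=\rho_0$ and $Y_2=\eta_1-\rho_0$. Under (4),

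$$\eta_1=Y_1+Y_2,\qquad \eta_2=Y_1+\eta_1\sum_{i=1}^q2^{i-1}b_i .\tag{5}$$

Conversely, take $(b,Y)\in\{0,1\}^q\times[1,\infty)^2$ and define $\eta$ by (5). Suppose that $\rho_i=Y_1+\eta_1\sum_{l\le i}2^{l-1}b_l$, as is true for $i=q$. Then $\rho_i-2^{i-1}\eta_1$ is at least $Y_1\ge1$ if $b_i=1$, and at most $-Y_2<0$ if $b_i=0$. So the recursion returns the given $b_i$, and the formula holds for $\rho_{i-1}$. Hence (5) is the continuous inverse. Note that the assembly rule permits the constraints (4).

**Step 3: Polynomials as quotients.**

*Suppose the inputs of a straight-line program are liftable functions. With a bounded number of elementary blocks per input and per instruction, every quantity $h$ that it computes can be written as $h=P_h/Q_h$, where $P_h,Q_h$ are liftable and $Q_h>0$ everywhere.*

For an input or a constant, take $(h,1)$. Given representations $(P,Q)$ and $(P',Q')$, let $\nu=c(P)c(Q)>0$. Represent the product and the sum by

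$$(\nu PP',\ \nu QQ')\qquad\text{and}\qquad(\nu PQ'+\nu QP',\ \nu QQ').$$

Since $\nu P=s(P)c(Q)$ and $\nu Q=c(P)s(Q)$, the multiplication rule applies to every term.

**Step 4: Proof of (a).**

Let $\eta\in R^{n+1}$. Apply Step 2, impose (4), and put

$$z_1=Y_1-Y_2,\qquad y=\min\{Y_1,Y_2\},\qquad z_i=\eta_{i+1}\quad(i=2,\dots,n).$$

Then $\eta\mapsto(z,b,y)$ is a homeomorphism from the set defined by (4) onto $R^n\times\{0,1\}^q\times[1,\infty)$.

Extend the straight-line program by $O(k)$ instructions to compute

$$h_j=f^jg^j\quad(j=1,\dots,k),\qquad g=g^0g^1\cdots g^k,\qquad h=f^0g^1\cdots g^k,$$

and apply Step 3. Define the liftable functions

$$P=s(P_h)c(Q_h)\,Q_g,\qquad Q=c(P_h)s(Q_h)\,P_g .$$

They depend only on $(z,b)$. We have $Q\ne0$ exactly when $g\neq0$, and then $P/Q=h/g=f$. Impose

$$P_{h_j}\le0\quad(j=1,\dots,k),\qquad y-y\,c(Q)=1 .\tag{6}$$

These are linear constraints on liftable functions. The last one holds exactly when $Q\ne0$ and $y=1+Q^{-2}$. Thus (6) says that $(z,b)\in\Omega$, and it determines $y\ge1$ continuously from $(z,b)$.

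Under (6), $y\,s(Q)=1/Q$. Take as objective a variable equal to the product of the liftable functions $P$ and $y\,s(Q)$. The assembly rule now gives (a).

**Step 5: A parametrization that makes all monomials liftable.**

*Let $n\ge2$ and $D\ge1$. There is a map $\zeta:R^n\to R^n$ such that each monomial $\zeta^\beta$ with $|\beta|\le D$ is liftable, with a block of size $O(nD^2)$. Moreover, every $z\in R^n$ with $z_1,z_2\ge1$ equals $\zeta(Y)$ for some $Y$ with $Y_1,Y_2\ge1$.*

Let $N=D+1$. Define, in this order, the liftable functions

$$y_i=Y_i\quad(i\ge3),\qquad y_1=Y_1\,c(Y_2)^N,\qquad y_2=Y_2\prod_{i\ne2}c(y_i)^N .\tag{7}$$

For $|\beta|\le D$ and $l=\beta_2+1$,

$$y_1y_2\,y^\beta=Y_1\,s(Y_2)^l\,c(Y_2)^{N-l}\prod_{i\ne2}s(y_i)^{\beta_i}c(y_i)^{Nl-\beta_i}.$$

All exponents are nonnegative, so this function is liftable with $O(nD^2)$ elementary blocks. Put

$$m(y)=(1-c(y_1))(1-c(y_2))=y_1y_2\,s(y_1)s(y_2),\qquad \zeta=m(y)\,y .$$

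For $1\le|\beta|\le D$, the multiplication rule applies to

$$\zeta^\beta=m(y)^{|\beta|-1}s(y_1)s(y_2)\cdot y_1y_2\,y^\beta .$$

Now let $z_1,z_2\ge1$. The continuous function $\lambda\,m(\lambda z)$ is less than $1$ at $\lambda=1$ and tends to infinity with $\lambda$. Choose $\lambda>1$ at which it equals $1$, and set $y=\lambda z$. Then $m(y)y=z$. Equations (7) hold with

$$Y_2=y_2\prod_{i\ne2}(1+y_i^2)^N\ge1,\qquad Y_1=y_1(1+Y_2^2)^N\ge1,\qquad Y_i=y_i\quad(i\ge3).$$

**Step 6: Proof of (b).**

Let $\eta\in R^n$. Apply Step 2 with $q+2$ binary variables, impose (4), and put $Y_i=\eta_i$ for $i\ge3$. With $\zeta=\zeta(Y)$, define

$$z_i=(4s(b_{q+i})-1)(\zeta_i-1)\quad(i=1,2),\qquad z_i=\zeta_i\quad(i\ge3).$$

The two factors $4s(b_{q+i})-1$ are arbitrary signs. By Step 5, $(z,b_1,\dots,b_q)$ ranges over all of $R^n\times\{0,1\}^q$. Impose $P_{f^j}\le0$ for $j=1,\dots,k$, using Step 3.

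Each monomial of $f^0$ expands into at most $(D+1)^2$ monomials in $\zeta$, multiplied by constants, signs and binary variables. Under (4), $f^0$ therefore agrees with a liftable function built from $O(TnD^4)$ further elementary blocks. We take this function as the objective.

In both constructions, the coefficients are obtained from the input constants, powers of $2$ and binomial coefficients by a bounded number of multiplications each. The running time statement follows. Q.E.D.

## III. THE LEAST RANK OF (P4)

Equality constraints can make the dimension of $\Omega$ much smaller than $n$. The next theorem shows that this dimension governs the worst-case rank.

**Theorem 2:**

(a) *Every semialgebraic set of dimension at most $d$ is a coordinate projection of the feasible set of a problem (P4) of rank $\max\{d,2\}$. Every problem (P1) with $\dim\Omega\le d$ has a reformulation of that rank.*

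(b) *If $f$ is strictly concave on every line segment contained in $\Omega$, and in particular if $\Omega$ contains no segment, then every reformulation of (P1) has rank at least $\dim\Omega$.*

(c) *For every $d\ge1$ there is a problem (P1) with $n=\dim\Omega=d$ and $q=0$ that has no reformulation of rank less than $\max\{d,2\}$.*

We use the standard facts on semialgebraic sets (projection, selection and dimension), for which see Bochnak *et al.* (1998). A Nash map is a map that is semialgebraic and analytic. Three further published results are needed.

**(A)** (Artin and Mazur, 1965; Bochnak *et al.*, 1998, Chapter 8.) Let $\psi$ be a Nash map from a neighborhood of $0\in R^e$ to $R^p$. There are $l\ge p$ and a polynomial map $h:R^e\times R^l\to R^l$, with $h(0,0)=0$ and $\partial_wh(0,0)=I$, such that every solution $(x,w)$ of $h=0$ near $(0,0)$ satisfies $\psi(x)=\psi(0)+(w_1,\dots,w_p)$.

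**(H)** (Hironaka, 1964.) Every reduced irreducible affine variety over $R$ has a dense Zariski open subset isomorphic to $X\setminus E$, where $X$ is a nonsingular projective variety over $R$ and $E$ is a divisor with simple normal crossings.

**(F)** (Luo and Zhang, 1999.) If a convex quadratic function is bounded below on a nonempty set defined by finitely many convex quadratic inequalities, then it attains its infimum there. Applied to squared distances, this shows that linear images of such sets are closed.

**Proof:** We continue the numbering of the steps.

**Step 7: Fixed points.**

*Let $G:R^e\times R^l\to R^l$ be smooth and stable. For all sufficiently small $\varepsilon>0$ and all $a\in[-1,1]^e$, the equation $v=\varepsilon G(a,v)$ has exactly one solution $v(a)\in[-1,1]^l$. The map $v(a)$ is smooth and agrees on $[-1,1]^e$ with a liftable map.*

For small $\varepsilon$, the map $\varepsilon G(a,\cdot)$ is a contraction of $[-1,1]^l$ into its interior, uniformly in $a$. This gives existence and uniqueness. The implicit function theorem gives smoothness.

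Take a stable block for $G$, with input pairs $(a_i,A_i)$, $(v_j,V_j)$ and output pairs $(g_j,\Gamma_j)$. Its solutions with zero input slacks and $(a,v)\in[-1,1]^{e+l}$ form a compact set. Add bounds on all variables that are valid on this set, including $|v_j|\le1$. By stability, there is a constant $\Lambda$, independent of $\varepsilon$, such that every solution now satisfies

$$\sum_j\delta_{g_j}\le\Lambda\Big(\sum_i\delta_{a_i}+\sum_j\delta_{v_j}\Big).$$

Add the linear equations $v_j=\varepsilon g_j$ and $V_j=\varepsilon^2\Gamma_j$. They give $\delta_{v_j}=\varepsilon^2\delta_{g_j}$.

Suppose that $\varepsilon^2\Lambda<1$, $a\in[-1,1]^e$ and all $\delta_{a_i}=0$. Then all $\delta_{v_j}=0$. Hence $g=G(a,v)$ and $v=v(a)$, and all remaining variables are determined continuously by $a$. Conversely, these values satisfy the system. To obtain a block on all of $R^e$, precede each input by $\min\{1,\max\{-1,a_i\}\}$.

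**Step 8: Nash maps in adapted coordinates.**

*Let $\psi$ be a Nash map near $0\in R^e$ with values in $R^p$, and let $K\ge1$ be an integer. There are $\varepsilon>0$, a smooth function $\mu$ near $0$ with $\mu(0)=1$, and a liftable map $\theta$ such that, for $a$ near $0$,*

$$\theta(a)=\frac{\psi(\chi(a))}{\mu(a)^K},\qquad\text{where }\ \chi_i(a)=\varepsilon\,\mu(a)\,s(a_i).\tag{8}$$

Since $\chi'(0)=\varepsilon I$, the map $\chi$ is a local diffeomorphism. It preserves the coordinate hyperplanes.

Take $h$ from (A), and write

$$h(x,w)=M(w)\,w-B(x,w)\,x$$

with polynomial matrices $M,B$ and $M(0)=I$. For independent variables $a\in R^e$, $\omega\in R$ and $v\in R^l$, let $s(a)=(s(a_i))_i$ and define

$$w_j=s(v_j),\qquad \gamma=\prod_jc(v_j),\qquad \mu=\gamma\det M(w),\qquad x=s(\omega)\,\mu\,s(a),$$

$$G_j=\Big(\prod_{i\ne j}c(v_i)\Big)\big[\operatorname{adj}M(w)\,B(x,w)\,s(a)\big]_j,\qquad \hat\psi=\psi(0)+(w_1,\dots,w_p).$$

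The function $1-\mu^K$ is a polynomial in the quantities $c(v_j),s(v_j)$. This polynomial vanishes when each of these couples equals $(1,0)$. Since $1-c(v_j)=v_js(v_j)$ and $s(v_j)=v_jc(v_j)$, we can write

$$1-\mu^K=\sum_jv_jH_j,$$

where each $H_j$ is a polynomial in the same quantities. Put $H=\sum_jG_jH_j$.

With a further variable $v'\in R^p$, the map

$$(a,\omega,v,v')\mapsto\big(G,\ H\,(\hat\psi+v')\big)$$

is smooth, and it is stable by the multiplication rule. Apply Step 7 to it, with parameters $(a,\omega)$. Fix $\omega\in(0,1)$ so small that $\varepsilon=s(\omega)$ is admissible there. We obtain liftable maps $v(a),v'(a)$, smooth near $0$, which for $a\in[-1,1]^e$ satisfy

$$v=\varepsilon G,\qquad v'=\varepsilon H\,(\hat\psi+v').\tag{9}$$

Multiplying the $j$th component of the first equation by $c(v_j)$ gives $w=\varepsilon\gamma\operatorname{adj}M(w)\,B(x,w)\,s(a)$. Hence

$$M(w)\,w=\varepsilon\mu\,B(x,w)\,s(a)=B(x,w)\,x,$$

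that is, $h(x,w)=0$.

At $a=0$ we have $G=0$, so $v=w=0$, $x=0$ and $\mu=1$. By continuity and (A), $\hat\psi=\psi(x)$ for $a$ near $0$, where $x=\chi(a)$.

Finally, $\varepsilon H=\sum_jv_jH_j=1-\mu^K$. The second equation of (9) therefore reads $\mu^K(\hat\psi+v')=\hat\psi$. The liftable map $\theta=\hat\psi+v'$ satisfies (8).

**Step 9: Covering a semialgebraic set.**

Fix $r\ge1$. Call $\Phi:R^r\to R^p$ a *patch* if

$$\Phi(z)=\prod_{i=1}^r(1+z_i^2)^N\,\Theta(z)$$

for some integer $N\ge0$ and some liftable map $\Theta$. The exponent $N$ can always be increased, by multiplying $\Theta$ by factors $c(z_i)$. Linear images of patches are patches.

*If $S\subset R^p$ is semialgebraic and $\dim S\le r$, then there are finitely many patches $\Phi_j$ such that*

$$\Phi_j(R^r)\subset S,\qquad S=\bigcup_j\Phi_j\big([1,\infty)^r\big).\tag{10}$$

We use induction on $e=\dim S$, for all $p$ at once. Constant patches cover finite sets, so let $e\ge1$.

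The set $S$ is a finite union of sets $\{g_0=0,\ g_1>0,\dots,g_l>0\}$ with polynomial $g_i$. Each of these is the image, under a projection with finite fibers, of the real algebraic set

$$\{g_0=0,\ g_1u_1^2=1,\dots,g_lu_l^2=1\},$$

which therefore has dimension at most $e$. After passing to components, it suffices to treat an irreducible real algebraic set $V$ of dimension $e$.

Apply (H) to the variety defined by the ideal of $V$, and let $\varphi:X\setminus E\to U$ be the resulting isomorphism. The set $V\setminus U(R)$ has dimension less than $e$, and $X(R)$ is a compact Nash manifold.

At each point of $X(R)$ there are regular local coordinates $x_1,\dots,x_e$, centered at that point, in which $E$ is contained in $\{x_1\cdots x_e=0\}$. The components of $\varphi$ have poles only on $E$. In this chart we therefore have

$$\varphi(x)=\frac{\psi(x)}{(x_1\cdots x_e)^N}$$

for some $N\ge1$ and some Nash map $\psi$.

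Apply Step 8 with $K=eN$. Choose $\rho>0$ so small that, on a neighborhood of $[-\rho,\rho]^e$, identity (8) holds, $\mu>0$, and $\chi$ is a diffeomorphism into the chart. For $\sigma\in\{-1,1\}^e$ and $z\in R^r$, put

$$a_i=\sigma_i\,\rho\,c(z_i),\qquad i=1,\dots,e.$$

No coordinate of $\chi(a)$ vanishes, so $\varphi(\chi(a))$ is defined and lies in $V$. From (8) and $1/s(a_i)=(1+a_i^2)/a_i$ we obtain

$$\varphi(\chi(a))=\varepsilon^{-K}\,\theta(a)\prod_{i=1}^e\Big[\frac{\sigma_i}{\rho}\big(1+\rho^2c(z_i)^2\big)(1+z_i^2)\Big]^N .$$

This is a patch in $z$; for $i>e$, insert the factor $c(z_i)^N(1+z_i^2)^N=1$. As $\sigma$ varies and $z$ ranges over $[1,\infty)^r$, these $2^e$ patches cover all points $\varphi(\chi(a))$ with $0<|a_i|\le\rho/2$ for every $i$.

By compactness, finitely many of the open sets $\chi((-\rho/2,\rho/2)^e)$ cover $X(R)$. Consider the part of $V$ that the corresponding patches, restricted to $[1,\infty)^r$, leave uncovered. It is semialgebraic. It is contained in the union of $V\setminus U(R)$ and the images under $\varphi$ of the finitely many sets $\{x_i=0\}\setminus E$ in these charts. Its dimension is thus less than $e$, and the induction hypothesis completes (10).

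**Step 10: Proof of (a).**

Let $r=\max\{d,2\}$. The empty set is trivial, so let $S$ be nonempty. Take patches $\Phi_1,\dots,\Phi_q$ satisfying (10), with a common exponent $N\ge1$. Write $\Phi_j=W\Theta_j$, where $W(z)=\prod_i(1+z_i^2)^N$.

Let $\eta\in R^r$. Apply Step 2, and impose (4) together with $\sum_jb_j=1$. Put $Y_i=\eta_i$ for $i\ge3$, and take $\zeta=\zeta(Y)$ from Step 5 with $n=r$ and $D=2rN$. Both

$$W(\zeta)\qquad\text{and}\qquad\sum_{j=1}^q2s(b_j)\,\Theta_j(\zeta)$$

are liftable. Use the assembly rule to introduce a vector $u$ equal to their product.

At every feasible point exactly one $b_j$ equals $1$, and then $u=\Phi_j(\zeta)\in S$. Conversely, by Steps 2 and 5, every choice of $j$ and of $\zeta\in[1,\infty)^r$ occurs at some feasible point. By (10), the projection of the feasible set onto $u$ is exactly $S$.

For (P1), apply this to the graph of $f$ over $\Omega$, which has the same dimension as $\Omega$, and minimize the last coordinate.

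**Step 11: Proof of (b).**

Consider any reformulation, of rank $r$. Choose a semialgebraic map $u\mapsto x(u)\in\mathcal F$ on $\Omega$ with $\pi(x(u))=u$ and $F_0(x(u))=f(u)$. Let $\eta(u)$ be the $\eta$-part of $x(u)$.

Suppose that $\eta(u)=\eta(u')$ with $u\ne u'$. The segment from $x(u)$ to $x(u')$ is feasible, because $\eta$ is constant on it. Hence $[u,u']\subset\Omega$, and

$$f\Big(\frac{u+u'}2\Big)\le F_0\Big(\frac{x(u)+x(u')}2\Big)\le\frac{f(u)+f(u')}2 .$$

This contradicts strict concavity. So $\eta:\Omega\to R^r$ is an injective semialgebraic map, and $r\ge\dim\Omega$.

**Step 12: Proof of (c).**

For $d\ge2$, apply (b) to the minimization of $-\|z\|^2$ over $[0,1]^d$. For $d=1$, take

$$f(z)=-\frac1{z^2}-\frac1{(z-1)^2},\qquad \Omega=R\setminus\{0,1\}.$$

Here $f''<0$, so rank $0$ is excluded by (b). Suppose there is a reformulation of rank $1$, and let $\eta:\Omega\to R$ be the injective map of Step 11. By (F), the convex set

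$$\mathcal K=\{(\pi(x),\eta_1,t,\tau):\ F_j(x)\le0\ (j=1,\dots,J),\ \ \ell(x)\le t,\ \ F_0(x)\le\tau\}$$

is closed. It contains $(z,\eta(z),\eta(z)^2,f(z))$ for every $z\in\Omega$.

Suppose that $\eta(z)$ stays bounded along a sequence tending to $0$ or to $1$. Along this sequence the first three coordinates are bounded and the last tends to $-\infty$. Hence $(0,0,0,-1)$ is a recession direction of $\mathcal K$. For any $z\in\Omega$, we then have $(z,\eta(z),\eta(z)^2,f(z)-1)\in\mathcal K$. This yields $x\in\mathcal F$ with $\pi(x)=z$ and $F_0(x)<f(z)$, which is impossible.

Therefore $|\eta(z)|\to\infty$ as $z$ approaches either pole from either side. Being semialgebraic, $\eta$ is continuous on four disjoint one-sided neighborhoods of the poles. On two of them it tends to infinity with the same sign. By the intermediate value theorem it takes some value on both, which contradicts injectivity. Q.E.D.

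*Remark 1:* The example for $d\ge2$ is a polynomial program, so the rank in Theorem 1(b) is optimal in the worst case. The rank in Theorem 1(a) is optimal for $n=1$, and exceeds the worst-case optimum by one for $n\ge2$. Theorem 2(a) provides no bound on size.

*Remark 2:* In the decomposition scheme of Manousiouthakis and Sourlas (1992), the master problem has $r+1$ variables. Theorem 1(a) makes this number $n+2$, whatever the degree and the numbers of constraints and binary variables. We make no claim about the running time of that scheme. Constraint (3) is active at every feasible point, and the functions $Q_h$ can be very small.

*Remark 3:* Several ingredients have precedents.

- Forcing many convex inequalities to be tight by one aggregated reverse inequality, as in (3), is the device of Manousiouthakis and Sourlas (1992).
- The constraints Prod come from the squares of sums and differences that underlie diagonally dominant relaxations (Ahmadi and Majumdar, 2019). Scheiderer (2025) also uses such squares, together with (A).
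- Encoding many discrete choices in few concave directions goes back at least to Pardalos and Vavasis (1991).
- The determinant substitution in Step 8 is in the spirit of Tougeron's (1972) implicit function theorem.
- Step 11 is a midpoint argument of the kind used by Lubin *et al.* (2022).

## IV. EXAMPLES

### 1. *Reactor Sequence Design*

The third example of Manousiouthakis and Sourlas (1992) concerns first order reactions $A\to B\to C$ in two reactors in series. Consider $N$ reactors, with residence times $V_i=z_i^2$, positive rate constants $k_i,k_i'$, and exit concentrations $\alpha_i,\beta_i$ of $A$ and $B$. With $\alpha_0=1$ and $\beta_0=0$, the problem is to maximize $\beta_N$ subject to $z\ge0$, $\sum_iz_i\le4$ and the balances

$$\alpha_i(1+k_iV_i)=\alpha_{i-1},\qquad \beta_i(1+k_i'V_i)=\beta_{i-1}+\alpha_{i-1}-\alpha_i .$$

Their eigenvalue splitting, applied directly to this quadratic model in $(\alpha,\beta,V,z)$, gives rank $4N$. The balances can instead be written as

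$$\alpha_i=\alpha_{i-1}\,c\big(\sqrt{k_i}\,z_i\big),\qquad \beta_i=(\beta_{i-1}+\alpha_{i-1}-\alpha_i)\,c\big(\sqrt{k_i'}\,z_i\big).$$

All concentrations are thus liftable functions of $z$. The assembly rule with $\eta=z$ gives a reformulation of rank $N$ and size $O(N)$. For two reactors, the rank falls from eight to two.

### 2. *Lennard-Jones Clusters*

For positions $p_1,\dots,p_N\in R^3$, consider

$$\min\ \sum_{i<j}\big(\|p_i-p_j\|^{-12}-2\|p_i-p_j\|^{-6}\big)$$

subject to $p_i\ne p_j$ for $i\ne j$. Defining each inverse squared distance by a bilinear equation, and then splitting by eigenvalues, gives rank at least $N(N-1)/2$.

Over a common denominator, the objective has a straight-line program of length $O(N^2)$. Theorem 1(a) gives a reformulation of rank $3N+1$ and size $O(N^2)$. Neither a bounding box nor a lower bound on the distances is required.

## V. CONCLUSIONS

In the reduction of rational programs to convex quadratic constraints and one separable reverse convex constraint, the rank need not grow with the degree, the number of constraints or the number of binary variables. With $n\ge1$ continuous variables, rank $n+1$ is achieved by an explicit construction of linear size. When size is unrestricted, the exact worst-case rank for feasible sets of dimension $d\ge1$ is $\max\{d,2\}$.

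For polynomial programs with $n\ge2$ and an objective listed by monomials, the worst-case optimal rank $n$ is achieved with size polynomial in the input length and the degree. Whether rank $n$ and polynomial size can be achieved together for all rational programs with $n\ge2$ is not settled here.

## REFERENCES

Ahmadi, A.A., and Hall, G., "DC Decomposition of Nonconvex Polynomials with Algebraic Techniques", *Math. Prog.*, **169**, 69–94 (2018).

Ahmadi, A.A., and Majumdar, A., "DSOS and SDSOS Optimization: More Tractable Alternatives to Sum of Squares and Semidefinite Optimization", *SIAM J. Appl. Algebra Geom.*, **3**, 193–230 (2019).

Anthony, M., Boros, E., Crama, Y., and Gruber, A., "Quadratic Reformulations of Nonlinear Binary Optimization Problems", *Math. Prog.*, **162**, 115–144 (2017).

Artin, M., and Mazur, B., "On Periodic Points", *Ann. of Math.*, **81**, 82–99 (1965).

Bochnak, J., Coste, M., and Roy, M.-F., "Real Algebraic Geometry", Springer, Berlin, 1998.

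Geoffrion, A.M., "Generalized Benders Decomposition", *JOTA*, **10**, 237–260 (1972).

Hironaka, H., "Resolution of Singularities of an Algebraic Variety over a Field of Characteristic Zero I, II", *Ann. of Math.*, **79**, 109–326 (1964).

Karia, T., Adjiman, C.S., and Chachuat, B., "Assessment of a Two-Step Approach for Global Optimization of Mixed-Integer Polynomial Programs Using Quadratic Reformulation", *Comp. Chem. Eng.*, **165**, 107909 (2022).

Kojima, M., Matsumoto, T., and Shida, M., "Moderate Nonconvexity = Convexity + Quadratic Concavity", *RIMS Kôkyûroku*, **1114** (1999).

Konno, H., Thach, P.T., and Tuy, H., "Optimization on Low Rank Nonconvex Structures", Kluwer, Dordrecht, 1997.

Liu, W.B., and Floudas, C.A., "A Remark on the GOP Algorithm for Global Optimization", *J. Global Optim.*, **3**, 519–521 (1993).

Lubin, M., Vielma, J.P., and Zadik, I., "Mixed-Integer Convex Representability", *Math. Oper. Res.*, **47**, 720–749 (2022).

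Luo, Z.-Q., and Zhang, S., "On Extensions of the Frank–Wolfe Theorems", *Comput. Optim. Appl.*, **13**, 87–110 (1999).

Manousiouthakis, V., and Sourlas, D., "A Global Optimization Approach to Rationally Constrained Rational Programming", *Chem. Eng. Comm.*, **115**, 127–147 (1992).

Pardalos, P.M., and Vavasis, S.A., "Quadratic Programming with One Negative Eigenvalue is NP-Hard", *J. Global Optim.*, **1**, 15–22 (1991).

Scheiderer, C., "Smooth Hyperbolicity Cones are Second-Order Cone Representable", arXiv:2509.17121 (2025).

Soland, R.M., "An Algorithm for Separable Nonconvex Programming Problems II: Nonconvex Constraints", *Manag. Sci.*, **17**, 759–773 (1971).

Thach, P.T., "D.c. Sets, D.c. Functions and Nonlinear Equations", *Math. Prog.*, **58**, 415–428 (1993).

Thach, P.T., and Konno, H., "On the Degree and Separability of Nonconvexity and Applications to Optimization Problems", *Math. Prog.*, **77**, 23–47 (1997).

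Tougeron, J.-C., "Idéaux de fonctions différentiables", Springer, Berlin, 1972.

Tuy, H., "Convex Programs with an Additional Reverse Convex Constraint", *JOTA*, **52**, 463–486 (1987).
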